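# Beating the Lipschitz Grid: Approximate Verification of Bounded-Depth ReLU Networks with SETH-Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $n$ inputs and Lipschitz constant $\hbar$ can be verified on an $L_k$ ball of radius $d$, up to an error $\varepsilon\hbar d$, by searching a grid of about $\varepsilon^{-n}$ points. We determine how much of this search is necessary for ReLU networks of arbitrary width, when $\hbar$ is the product of the operator norms of the layers. For fixed depth, and more generally for depth $o(\log(1/\varepsilon))$, we give a randomised algorithm that runs in time $\varepsilon^{-(\kappa+o(1))n}$ times a polynomial in the input size. Here $\kappa=k/(k+1)$ for $1\le k\le2$, $\kappa=2/3$ for $2\le k<\infty$, and $\kappa=1/2$ for $k=\infty$. The $o(1)$ term is independent of the dimension and the width. The algorithm simulates a cooperative game in which one player selects hidden neurons and the other perturbs the input. Under the randomised Strong Exponential Time Hypothesis (SETH), every one of these exponents is optimal, already for three hidden layers. For $k\in\{1,\infty\}$ the exponent $1/2$ is attained deterministically at any depth. In contrast, the exponent of the grid is optimal for black-box algorithms and, under the same hypothesis, for $k=2$ at unrestricted depth.

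## 1. Introduction

Small perturbations of an input can change the decision of a neural network, and proving that no such perturbation exists is computationally hard [1]. Wu, Wicker, Ruan, Huang and Kwiatkowska [2] proposed to approximate two measures of robustness, the *maximum safe radius* and *feature robustness*, by means of Lipschitz continuity. They cover a neighbourhood of the input with a grid and explore it through a two-player game. Resolving the output to a fraction $\varepsilon$ of the Lipschitz bound takes $(C/\varepsilon)^n$ grid points.

Their method needs only a Lipschitz constant, whereas constraint-based verifiers read the weights. However, the worst-case bounds for exact methods grow with the number of linear regions, which can be of order $w^{nD}$ at width $w$ and depth $D$ [3]. For wide networks the grid has the better guarantee. This raises a basic question: *can access to the weights improve on the Lipschitz grid at every width, and by how much?*

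In this paper we answer the question for ReLU networks of bounded depth. Throughout, the Lipschitz constant is the standard one, the product of the layer norms. Let

$$
\kappa(k)=\begin{cases}k/(k+1),&1\le k\le2,\\ 2/3,&2\le k<\infty,\\ 1/2,&k=\infty.\end{cases}
$$

For every $\zeta>0$ we verify networks with $D$ hidden layers and bit length $S$ in randomised time

$$
\big(C^D\varepsilon^{-\kappa(k)-\zeta}\big)^n\,\mathrm{poly}(S),
$$

where $C$ depends only on $k$ and $\zeta$. In the Euclidean case at fixed depth, a grid of $N$ points is thus replaced by $N^{2/3+o(1)}$ convex programs as $\varepsilon\to0$.

The table lists the optimal exponent, that is, the infimum of the $e$ for which time $(C/\varepsilon)^{en}\mathrm{poly}(S)$ is achievable. The first row is unconditional, and the other lower bounds assume randomised SETH.

| Access | Norm | Hidden layers | Exponent | Theorems |
|---|---|---|---|---|
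| black box | any $k$ | at least 2 | $1$ | 3 |
| weights | $1\le k\le2$ | fixed, at least 3 | $k/(k+1)$ | 1, 4 |
| weights | $2\le k<\infty$ | fixed, at least 3 | $2/3$ | 1, 4 |
| weights | $k\in\{1,\infty\}$ | unrestricted | $1/2$ | 2, 4 |
| weights | $k=2$ | unrestricted | $1$ | 5 |

Intuitively, refining a cell by a factor $K$ costs $K^n$ and divides the error of each neuron by $K$. If the refinement follows a suitable sample of neurons, then for almost the same cost it also leaves only a $1/K$ fraction of the neurons undecided. The $L_p$ error falls by $K^{1+1/p}$, which gives the exponent $p/(p+1)$. The difficulty is to do this for all layers at once, although the boundaries of deep neurons are not hyperplanes, and with losses that do not grow with the dimension or the width.

Section 2 fixes notation and Section 3 states the problems. Section 4 presents the game and proves the main theorem. Section 5 treats unrestricted depth and anytime bounds, and Section 6 proves the lower bounds. Sections 7 and 8 contain related work and conclusions.

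## 2. Preliminaries

Fix $k\in[1,\infty]$, rational or infinite. For a matrix $W$, let $\|W\|_k$ be its operator norm from $L_k$ to $L_k$. We write $t_+=\max(t,0)$, coordinatewise for vectors, and $\|x\|_H^2=x^\top Hx$. The letters $G,G'$ denote independent standard normal variables. The constant $C$ may change from line to line.

**Definition 1.** A *network of depth* $D\ge1$ computes $g:\mathbb R^n\to\mathbb R$ by

$$
z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}(z_\ell)_++b_{\ell+1},\qquad g(x)=z_{D+1}.
$$

It is given with positive bounds $\hbar_\ell\ge\|W_\ell\|_k$, and its *Lipschitz constant* is $\hbar=\prod_\ell\hbar_\ell$. Widths and biases are arbitrary.

Convolutions are a special case. Since $\max(a,b)=(a-b)_++b_+-(-b)_+$, a $2\times2$ max-pooling layer costs two hidden layers and a constant factor in $\hbar$. Theorem 1 absorbs such factors in $C^D$.

We use the fact that the ellipsoid method solves the convex programs below in time polynomial in their size and the number of bits of accuracy [4].

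## 3. Problem Statement

### 3.1. Approximate Verification

For an input $\alpha\in[0,1]^n$ and a radius $d>0$, let $X=\{x\in[0,1]^n:\|x-\alpha\|_k\le d\}$.

**Definition 2.** An instance of $\mathsf{AV}_k$ consists of a network, $\alpha$, $d$ and $\varepsilon\in(0,1/2]$, all rational and of total bit length $S$. The task is to find $\hat x\in X$ such that

$$
g(\hat x)\le\min_Xg+\gamma,\qquad\text{where }\gamma=\varepsilon\hbar d.
$$

A grid of step $\varepsilon dn^{-1/k}$ solves $\mathsf{AV}_k$ with $(C/\varepsilon)^n$ evaluations of $g$.

### 3.2. Maximum Safe Radius and Feature Robustness

For a classifier, let $g_c$ be the score of the class of $\alpha$ minus the score of another class $c$. Let $\hbar$ be a common constant for these networks, and put $m=\min_cg_c$.

**Definition 3.** Let $\mathtt{MSR}_t=\min\{\|x-\alpha\|_k:x\in X,\ m(x)\le t\}$, where $\min\emptyset=\infty$. The *maximum safe radius* is $\mathtt{MSR}_0$. Given a partition of the input dimensions into features, $\mathtt{FR}_t$ is the maximum over features of $\mathtt{MSR}_t$ with perturbations confined to that feature.

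These are the non-targeted radius and the simpler variant of feature robustness in [2], with ties counted as adversarial.

**Lemma 1.** With $O(\log(1/\varepsilon))$ calls to $\mathsf{AV}_k$ per class, one obtains $\mathsf l,\mathsf u$ satisfying

$$
\min(d,\mathtt{MSR}_\gamma)-\varepsilon d\le\mathsf l\le\mathtt{MSR}_0\le\mathsf u\le\mathtt{MSR}_{-\gamma}+\varepsilon d.\tag{1}
$$

The same holds for $\mathtt{FR}$, with that many calls for each feature, in the dimension of the feature.

**Proof.** Consider the radii in $[0,d]$ that are multiples of $d/\lceil1/\varepsilon\rceil$. At radius $r$, the calls give a point $\hat x$ minimising $m$ to within $\gamma$.

If $m(\hat x)>\gamma$ then $\mathtt{MSR}_0>r$, and otherwise $\mathtt{MSR}_\gamma\le r$. Bisection finds consecutive radii with the first and second outcome respectively, and $\mathsf l$ is the smaller.

Likewise, if $m(\hat x)>0$ then $\mathtt{MSR}_{-\gamma}>r$, and otherwise $\mathtt{MSR}_0\le r$. Now $\mathsf u$ is the larger of the two radii found.

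If an endpoint prevents bisection from starting, it gives $\mathsf l\in\{0,d\}$ or $\mathsf u\in\{0,\infty\}$ directly. For $\mathtt{FR}$, take maxima over the features. ∎

### 3.3. Rescaling

Put $p=k$ if $k\le2$, $p=2$ if $2<k<\infty$, and $p=1$ if $k=\infty$. Then $p\in[1,2]$ and $\kappa(k)=p/(p+1)$.

**Lemma 2.** In polynomial time one can find an affine change of input that maps $X$ into the unit $L_p$ ball, and a rescaling of neurons, after which $g/(C_k^D\hbar d)$ has $\|W_\ell\|_p\le1$ for all $\ell$. Here $C_k=2k$ for $2<k<\infty$, and $C_k=1$ otherwise.

**Proof.** By positive homogeneity we may assume that $X$ lies in the unit $L_k$ ball and $\|W_\ell\|_k\le1$. This settles $k\le2$. For positive diagonal matrices $R_\ell$ with $R_{D+1}=1$, the output is unchanged if we replace $x$ by $R_0x$, $W_\ell$ by $R_\ell W_\ell R_{\ell-1}^{-1}$, and $b_\ell$ by $R_\ell b_\ell$.

For $k=\infty$, let the diagonal of $R_{\ell-1}$ list the absolute column sums of $R_\ell W_\ell$. Units with a zero entry do not affect the output and are deleted. The new matrices have $L_1$ norm at most one. Also $\operatorname{tr}R_{\ell-1}\le\operatorname{tr}R_\ell\le1$, so $\|R_0x\|_1\le\|x\|_\infty$.

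For $2<k<\infty$, suppose that $\|R_\ell x\|_2\le\|x\|_k$ for all $x$, and let $B=R_\ell W_\ell$. By semidefinite duality,

$$
\min\{\|\rho\|_{k/(k-2)}:\operatorname{diag}\rho\succeq B^\top B\}
=\max\{\operatorname{tr}(B^\top BY):Y\succeq0,\ \|\operatorname{diag}Y\|_{k/2}\le1\}.
$$

For $\xi\sim\mathcal N(0,Y)$, the objective on the right is $\mathbb E\|B\xi\|_2^2\le(\mathbb E\|\xi\|_k^k)^{2/k}\le(\mathbb E|G|^k)^{2/k}\le k$. We can therefore compute a positive feasible $\rho$ of norm at most $2k$. Set $R_{\ell-1}^2=\operatorname{diag}\rho/(2k)$. Hölder's inequality gives $\|R_{\ell-1}x\|_2\le\|x\|_k$, and feasibility gives $\|BR_{\ell-1}^{-1}\|_2\le\sqrt{2k}$. The total loss is $(2k)^{(D+1)/2}\le(2k)^D$. ∎

## 4. A Game on Hidden Neurons

Let $K\ge2^{10}$ be a power of two, to be fixed later, and let $\omega=K^{-4}$. Apply Lemma 2, multiply hidden layer $\ell$ by $\omega^{\ell-1}$ and the output by $\omega^{D-1}$, and collect all hidden neurons in one vector $z$. The network becomes

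$$
z=Ux+b+Wz_+,\qquad g=f^\top z_++b_0,\tag{2}
$$

where $U$ and $f^\top$ have $L_p$ operator norm at most one and $\|W\|_p\le\omega$. It suffices to minimise this $g$ to accuracy

$$
\varepsilon'=\varepsilon(\omega/C_k)^D.
$$

We assume $U\ne0$, since otherwise $g$ is constant.

### 4.1. Activation Patterns

A *pattern* is a diagonal $0/1$ matrix $s$. It determines an affine map and a *violation*,

$$
z^s(x)=(I-Ws)^{-1}(Ux+b),\qquad v^s(x)=\|z^s(x)_+-sz^s(x)\|_p.
$$

The linear part of $z^s$ has norm at most $2$. The function $v^s$ is convex, because each coordinate inside the norm is convex and nonnegative.

**Lemma 3.** The convex function $\bar g^s=f^\top sz^s+b_0+2v^s$ satisfies $g\le\bar g^s\le g+4v^s$.

**Proof.** Let $u=z_+-sz^s$. Then $z-z^s=Wu$, so $\|u\|_p\le\|z-z^s\|_p+v^s\le\omega\|u\|_p+v^s$. Hence $|f^\top u|\le2v^s$. ∎

Fix a minimiser $x^*$ of $g$ on $X$. By Lemma 3, it is enough to find a pattern with small violation at the unknown point $x^*$.

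### 4.2. The Two Players

A state is a triple $(\mu,H,s)$ consisting of a point, a positive definite matrix and a pattern. Initially $\mu=0$, $H=n^{2/p}I$, and $s_{jj}=1$ exactly when $z_j(0)\ge0$. Define

$$
\sigma_j=\|\nabla z_j^s\|_{H^{-1}},\qquad
\psi(a,\sigma)=\frac{\sigma^3}{\sigma^2+a^2},\qquad\psi(0,0)=0.
$$

Intuitively, $\sigma_j$ is the uncertainty in neuron $j$, and $\psi$ discounts neurons whose sign is not in doubt. Differentiation shows that $\psi$ is $1$-Lipschitz in $a$ and $2$-Lipschitz in $\sigma$.

One round leads to a state $(\mu',H',s')$ as follows.

**Player I** draws a probe $y=\mu+H^{-1/2}\xi$, where the coordinates of $\xi$ are independent with the Laplace density $e^{-|t|}/2$. It selects $N=Kn$ neurons $j_1,\dots,j_N$ independently, with probabilities proportional to

$$
w_j=\psi(z_j^s(y),\sigma_j)^p.
$$

It sets $s'_{jj}=1$ exactly when $z_j^s(y)\ge0$.

**Player II** works in the coordinates $H^{1/2}(x-\mu)$. There the affine functions $A_i=z^s_{j_i}/\sigma_{j_i}$ have gradients $u_i$ of Euclidean length one. Let $r_i(x)=\min(1,\max(K^{-2},|A_i(x)|))$.

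1. Generate $n$ independent linear equations. Each is of one of the following two kinds, with equal probability.
   - The equation $x_j=t$, with $j$ uniform and $t$ Laplace.
   - The equation $A_i(x)=t$, with $i$ uniform and $t\in[-1,1]$ of density $1/(Z\max(K^{-2},|t|))$, where $Z=2+4\ln K$.

   Let $\mu'$ be their solution, or $0$ if the system is singular.
2. Put $\hat r_i=r_i(\mu')$. Independently for each $i$, with probability $1/K$, redraw $\hat r_i$ uniformly from $\{1,\frac12,\frac14,\dots,K^{-2}\}$.
3. Put $H'=5\big(K^2I+\sum_iu_iu_i^\top/\hat r_i^2\big)$, and return to the original coordinates.

Neither player uses $x^*$. We call this the *random play*.

### 4.3. Guarantees for Player II

**Definition 4.** A state is *valid* if $\|H^{1/2}(x^*-\mu)\|_1\le n$. Write $a_j=z_j^s(x^*)$ and, for $\sigma_j>0$, let $\beta_j=\nabla z_j^s/(a_j^2+K^{-4}\sigma_j^2)^{1/2}$. The move of Player II *succeeds* if the new state is valid and

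$$
H'\succeq K^2H+\sum_{i=1}^N\beta_{j_i}\beta_{j_i}^\top.\tag{3}
$$

The initial state is valid, because $\|x^*\|_1\le n^{1-1/p}$.

**Lemma 4.** From a valid state, and after any move of Player I, Player II succeeds with probability at least $(CK\ln^2K)^{-n}$, where $C$ is an absolute constant.

**Proof.** We use the coordinates of Player II, so that $\|x^*\|_1\le n$. Let $L=\log_2K\ge10$, and define

$$
M(x)=K^2I+\sum_i\frac{u_iu_i^\top}{r_i(x)^2},\qquad
E=\Big\{x:\|x-x^*\|^2_{M(x^*)}\le\frac n{4L}\Big\}.
$$

The matrix $M(x^*)$ dominates the right side of (3). Let $M^\circ(x)$ be $M(x)$ without the terms for which $|A_i(x)|>1$.

*The density of $\mu'$.* Take a set of $n$ left-hand sides, $j$ of which are coordinates. It is chosen with probability $n!K^j/(2Kn)^n\ge K^j(2eK)^{-n}$. By a change of variables, the law of $\mu'$ dominates the density

$$
(2eKZ)^{-n}e^{-\|x\|_1}\sum_J|\det J|.
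$$

Here $J$ ranges over the $n$-element subfamilies of the following vectors: $K$ times each coordinate vector, and each $u_i/r_i(x)$ with $|A_i(x)|\le1$. By the Cauchy–Binet formula, the sum is at least $\sqrt{\det M^\circ(x)}$.

*Comparison on $E$.* Let $x\in E$, and let $B$ be the set of $i$ with $|u_i^\top(x-x^*)|>r_i(x^*)/2$. The definition of $E$ gives $|B|\le n/L$. For $i\notin B$ we have $r_i(x)/r_i(x^*)\in[1/2,2]$.

Thus $4M(x)$ dominates $M(x^*)$ with the terms of $B$ removed. Restoring one such term multiplies the determinant by at most $1+K^2\le K^3$. Hence

$$
\det M(x^*)\le4^nK^{3n/L}\det M(x)=32^n\det M(x).
$$

Moreover, $M(x)-M^\circ(x)$ is positive semidefinite with trace at most $N$, and $M^\circ(x)\succeq K^2I$. Therefore $\det M(x)\le e^{N/K^2}\det M^\circ(x)\le e^n\det M^\circ(x)$.

On $E$ we have $\|x\|_1\le2n$. By inscribing a cube in a ball, $E$ has volume at least $L^{-n/2}\det M(x^*)^{-1/2}$. Multiplying volume by density gives

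$$
\Pr[\mu'\in E]\ge(CKZ\sqrt L)^{-n}.
$$

*The new matrix.* Condition on $\mu'=x\in E$. Consider the event that exactly the indices in $B$ are redrawn, each to within a factor two of $r_i(x^*)$. Its probability is at least

$$
(1-1/K)^{Kn}\big(K(2L+1)\big)^{-n/L}\ge16^{-n}.
$$

On this event,

$$
\tfrac54M(x^*)\preceq H'\preceq20M(x^*),\qquad\|\mu'-x^*\|_{H'}^2\le5n/L\le n/2.\tag{4}
$$

This gives (3), and validity follows from the Cauchy–Schwarz inequality. ∎

For the analysis we introduce the *guided play*. It differs from the random play in two ways: the probe has law $\mathcal N(x^*,H^{-1})$, and, given the move of Player I, the move of Player II is conditioned to succeed. All its states are valid.

**Lemma 5.** There is $\Gamma=O(K\ln^2K)$ such that any event in the first $T$ rounds has probability in the random play at least $\Gamma^{-nT}$ times its probability in the guided play.

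**Proof.** At a valid state, let $u=H^{1/2}(x^*-\mu)$. The ratio of the guided to the random probe density is

$$
\prod_j\sqrt{2/\pi}\;e^{|\xi_j|-(\xi_j-u_j)^2/2}\le(2e/\pi)^{n/2}e^{\|u\|_1}\le4^n.
$$

Combine this with Lemma 4 and multiply over the rounds. ∎

### 4.4. Guarantees for Player I

We associate two quantities with a state:

$$
\Psi=\Big(\sum_j\psi(a_j,\sigma_j)^p\Big)^{1/p},\qquad
V=\Big(\mathbb E_{x\sim\mathcal N(x^*,H^{-1})}\,v^s(x)^p\Big)^{1/p}.
$$

We first study the change of $H$ while the pattern is held fixed.

**Lemma 6.** Let $\sigma_j'=\|\nabla z_j^s\|_{H'^{-1}}$. There is an absolute constant $C_0\ge1$ such that, in one guided round,

$$
\mathbb E\sum_j\psi(a_j,\sigma_j')^p\le\theta^p\Psi^p,\qquad\text{where }\theta=C_0K^{-1-1/p}\ln^2K.
$$

**Proof.** Neurons with $\sigma_j=0$ contribute nothing. For the others, write

$$
\psi_j=\psi(a_j,\sigma_j),\qquad
\lambda_j=\frac{\sigma_j'^2}{\sigma_j'^2+a_j^2+K^{-4}\sigma_j^2}\le1.
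$$

By (3), $\sigma'_j\le\sigma_j/K$. We have $\psi(a_j,\sigma_j')=\psi_j\,(\sigma_j'/\sigma_j)\,Q_j$, where

$$
Q_j=\frac{\sigma_j'^2(\sigma_j^2+a_j^2)}{\sigma_j^2(\sigma_j'^2+a_j^2)}
\le\min\Big(1,\ \frac{\sigma_j'^2}{\sigma_j'^2+a_j^2}+K^{-2}\Big).
$$

If $\sigma_j'\ge K^{-2}\sigma_j$, the last fraction is at most $2\lambda_j$. Otherwise $(\sigma'_j/\sigma_j)^p\le K^{-p-1}$. In both cases,

$$
\psi(a_j,\sigma_j')^p\le K^{-p}(2\lambda_j+1/K)\,\psi_j^p.\tag{5}
$$

Let $M$ be the right side of (3). By (3) and the Sherman–Morrison formula,

$$
\lambda_j=\frac{\beta_j^\top H'^{-1}\beta_j}{1+\beta_j^\top H'^{-1}\beta_j}
\le\beta_j^\top(M+\beta_j\beta_j^\top)^{-1}\beta_j.
$$

Fix the probe, and draw one further neuron $j=j_{N+1}$ as Player I does. The $N+1$ numbers $\beta_{j_i}^\top(M+\beta_j\beta_j^\top)^{-1}\beta_{j_i}$ are exchangeable. Their sum is at most $\operatorname{tr}I=n$. Each therefore has mean at most $1/K$, and so

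$$
\mathbb E\Big[\sum_jw_j\lambda_j\ \Big|\ y\Big]\le\frac1K\sum_jw_j.\tag{6}
$$

It remains to compare $w_j$ with $\psi_j^p$. In the guided play, $z_j^s(y)=a_j+\sigma_jG_j$ with $G_j$ standard normal. Since $1+(u+t)^2\le2(1+u^2)(1+t^2)$ and $p\le2$, the two weights are within a factor $4(1+G_j^2)^2$ of each other.

This has two consequences. First, $\mathbb E\sum_jw_j\le24\Psi^p$. Second, $\psi_j^p\le\Theta w_j$ with $\Theta=4(1+2\ln K)^2$, unless $G_j^2>2\ln K$, which has probability at most $2/K$. Hence (6) gives

$$
\mathbb E\sum_j\psi_j^p\lambda_j\le(24\Theta+2)\Psi^p/K.
$$

Substituting in (5) proves the lemma. ∎

Note that $\omega\le\theta^2$. From now on, $K$ is large enough that $\theta\le1/90$. The next lemma accounts for the change of pattern, which moves the hyperplanes of the deeper neurons.

**Lemma 7.** After $T$ guided rounds, $\mathbb E\,v^s(x^*)\le33(11\theta)^{T-1}$.

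**Proof.** For a random variable $Y$, write $[Y]=(\mathbb E|Y|^p)^{1/p}$. Let $\Psi_i=[\Psi]$ and $V_i=[V]$, evaluated after $i$ rounds. Consider the next round. Given the current state, draw $x\sim\mathcal N(x^*,H^{-1})$ independently of that round. Define

$$
\tilde v=\|z^s(x)_+-s'z^s(x)\|_p,\qquad\Delta=z^{s'}-z^s,\qquad\delta=\big[\|\Delta(x)\|_p\big].
$$

*The new signs.* Write $z_j^s(x)=a_j+\sigma_jG$ and $z_j^s(y)=a_j+\sigma_jG'$. Coordinate $j$ in $\tilde v$ vanishes unless zero lies between these two numbers. In that case it is at most $\sigma_j|G-G'|$, and $a_j^2\le\sigma_j^2(G^2+G'^2)$. So it is always at most

$$
\psi(a_j,\sigma_j)\cdot|G-G'|(1+G^2+G'^2).
$$

The second factor has second moment $66$. Hence $[\tilde v]\le9\Psi_i$.

*The new hyperplanes.* We have $\Delta=W(s'\Delta+(s'-s)z^s)$ and $\|(s'-s)z^s(x)\|_p\le\tilde v+v^s(x)$. Therefore

$$
\delta\le2\omega(9\Psi_i+V_i).\tag{7}
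$$

*The new state.* Condition on the outcome of the round. Since $H'\succeq H$, replacing $\mathcal N(x^*,H^{-1})$ by $\mathcal N(x^*,H'^{-1})$ does not increase the mean of a convex function. As $v^{s'}(x)\le\tilde v+\|\Delta(x)\|_p$, we obtain

$$
V_{i+1}\le9\Psi_i+\delta.\tag{8}
$$

Under $\mathcal N(x^*,H'^{-1})$ each $\Delta_j$ is normal. Its mean is at most its $L^p$ norm in absolute value, and its standard deviation is at most $\sqrt{\pi/2}$ times that norm. By the Lipschitz bounds on $\psi$, changing $s$ to $s'$ alters $\psi(a_j,\sigma'_j)$ by at most four times that norm. Lemma 6 and Minkowski's inequality give

$$
\Psi_{i+1}\le\theta\Psi_i+4\delta.\tag{9}
$$

Combining (7)–(9),

$$
\Psi_{i+1}+\theta V_{i+1}\le(10\theta+90\omega)\Psi_i+10\omega V_i\le11\theta(\Psi_i+\theta V_i).
$$

In the initial state, $\mathbb E\|x-x^*\|_p^p=\mathbb E|G|^p\le1$. The linear part of $z^s$ has norm at most $2$, so $\Psi_0\le\|\sigma\|_p\le2$. Also $v^s(0)=0$, so $v^s(x)\le2\|x\|_p$ and $V_0\le4$. Thus $\theta V_T\le3(11\theta)^T$. Finally, $v^s(x^*)\le V$ by Jensen's inequality. ∎

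### 4.5. Complexity of the Algorithm

The algorithm simulates the random play many times. It minimises $\bar g^s$ over $X$ for each final pattern $s$, and returns the resulting point with the least value of $g$.

**Theorem 1.** For every $k$ and $\zeta>0$ there is $C=C(k,\zeta)$ such that $\mathsf{AV}_k$, on networks of depth $D$ and any width, can be solved with probability at least $1-2^{-S}$ in time

$$
\big(C^D\varepsilon^{-\kappa(k)-\zeta}\big)^n\,\mathrm{poly}(S).
$$

In particular, if $D=o(\log(1/\varepsilon))$, the time is $\varepsilon^{-(\kappa(k)+o(1))n}\mathrm{poly}(S)$, uniformly in $n$ and the width.

**Proof.** As $K\to\infty$, the ratio $\ln\Gamma/\ln(1/(11\theta))$ tends to $p/(p+1)=\kappa$. Fix $K$ so that it is at most $\kappa+\zeta$. Let $T$ be least such that $33(11\theta)^{T-1}\le\varepsilon'/16$. Then $T=O(D+\log(1/\varepsilon))$, and

$$
\Gamma^T\le\Gamma^2(528/\varepsilon')^{\kappa+\zeta}\le C^D\varepsilon^{-\kappa-\zeta}.
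$$

By Lemma 7 and Markov's inequality, the guided play ends with $v^s(x^*)\le\varepsilon'/8$ with probability at least $1/2$. By Lemma 5, the random play does so with probability at least $\Gamma^{-nT}/2$. Among $\lceil2S\Gamma^{nT}\rceil$ independent plays, this happens at least once, except with probability $2^{-S}$.

For such a pattern, let $\hat x$ minimise $\bar g^s$ on $X$ to within $\varepsilon'/2$. Lemma 3 gives

$$
g(\hat x)\le\bar g^s(\hat x)\le\bar g^s(x^*)+\varepsilon'/2\le g(x^*)+\varepsilon'.
$$

Each play and each convex program takes polynomial time. ∎

*Finite precision.* The play was described with real numbers, but polynomially many bits suffice. The analysis uses only the joint law of $s'$ and the selected neurons, and the probability that Player II succeeds. For a rational state, every nonzero $\sigma_j$ is at least $2^{-\mathrm{poly}(S)}$, so that law can be sampled with exponentially small total variation error. Systems with sufficiently small determinant, of size $2^{-\mathrm{poly}(S)}$, contribute negligibly to the density in Lemma 4 and may be treated as singular. The eigenvalues of $H$ stay in $[1,2^{\mathrm{poly}(S)}]$, and the slack in (4) allows $(\mu',H')$ to be rounded to a fixed precision after each round.

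## 5. Unrestricted Depth and Anytime Bounds

### 5.1. The $L_1$ and $L_\infty$ Distances

For the two extreme norms, a simpler argument removes both the randomness and the dependence on depth. It places a grid on sums of points and gradients.

**Theorem 2.** For $k\in\{1,\infty\}$, the problem $\mathsf{AV}_k$ can be solved deterministically in time $(C/\varepsilon)^{n/2}\mathrm{poly}(S)$ at any depth and width, with $C$ an absolute constant.

**Proof.** By Lemma 2, assume that $\|W_\ell\|_1\le1$, that $X$ lies in the unit $L_1$ ball, and that the required accuracy is $\varepsilon$. Split $W_\ell=W_\ell^+-W_\ell^-$ into positive and negative parts. Starting from $P_1=z_1$ and $Q_1=0$, let

$$
\begin{aligned}
P_{\ell+1}&=W^+_{\ell+1}\max(P_\ell,Q_\ell)+W^-_{\ell+1}Q_\ell+b_{\ell+1},\\
Q_{\ell+1}&=W^-_{\ell+1}\max(P_\ell,Q_\ell)+W^+_{\ell+1}Q_\ell.
\end{aligned}
$$

By induction, $z_\ell=P_\ell-Q_\ell$, and both terms are coordinatewise convex. Between $x$ and $y$, each changes by at most $|W_\ell|\cdots|W_1||x-y|$, with absolute values taken entrywise. Thus $g=P-Q$ with $P,Q$ convex, and all subgradients of $Q$ lie in $[-1,1]^n$.

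Take a rational $\tau\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. The number of $w\in\tau\mathbb Z^n$ with $\|w\|_1\le2n$ is at most $e^{2n}(\sum_{j\in\mathbb Z}e^{-\tau|j|})^n\le(C/\tau)^n$. For each such $w$, let $y$ minimise $Q(y)+\frac n2\|y\|_2^2-w^\top y$. Then $u=w-ny$ is a subgradient of $Q$ at $y$. Hence

$$
\bar g_w(x)=P(x)-Q(y)-u^\top(x-y)
$$

is convex and at least $g$.

Let $u^*$ be a subgradient of $Q$ at a minimiser $x^*$ of $g$ on $X$, and let $w^*=nx^*+u^*$. Rounding $w^*$ towards zero gives one of our grid points $w$. For this point,

$$
\bar g_w(x^*)-g(x^*)\le(u^*-u)^\top(x^*-y)\le\frac{\|w^*-w\|_2^2}{4n}\le\frac\varepsilon4.
$$

It therefore suffices to minimise every $\bar g_w$ over $X$ and keep the best point. The remaining $3\varepsilon/4$ covers the errors of the convex programs. ∎

### 5.2. Anytime Convergence

Combining Lemma 1 with Theorems 1 and 2, we obtain the following.

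**Corollary 1.** Bounds (1) on the maximum safe radius can be computed in the time of Theorem 1, with exponentially small failure probability. For $k\in\{1,\infty\}$ they can be computed deterministically in the time of Theorem 2. The same holds for $\mathtt{FR}$, with $n$ replaced by the size of the largest feature.

Running this for $\varepsilon=1/2,1/4,\dots$ and retaining the best bounds gives an anytime procedure. Every finite upper bound is witnessed by an adversarial example.

## 6. Lower Bounds

### 6.1. Black-Box Algorithms

The improvement over the grid requires more than function values.

**Theorem 3.** Suppose that an algorithm solves $\mathsf{AV}_k$ with probability $2/3$ on networks of depth two, and accesses $g$ only through its values. Then it needs at least $\frac23(8e\varepsilon)^{-n}-1$ queries.

**Proof.** Let $\alpha$ be the centre of $[0,1]^n$, and take $d=1/2$ and $\hbar=4$. Draw $y$ uniformly from the cube of half-side $dn^{-1/k}$ about $\alpha$, which lies in $X$. The function

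$$
g(x)=-\big(2\gamma-n^{1/k-1}\|x-y\|_1\big)_+
$$

is a network of depth two, with layer norms at most $2,2,1$. A correct answer must lie in its support. A fixed point lies there with probability at most

$$
\frac{(4\gamma n^{1-1/k})^n/n!}{(2dn^{-1/k})^n}\le(8e\varepsilon)^n.
$$

Apply the union bound to the queries and the answer that the algorithm produces when all replies are zero. ∎

### 6.2. Optimality of the Exponents

*Randomised SETH* [5] asserts that for every $\delta>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)\nu})$.

**Theorem 4.** Assume randomised SETH. For every $k$, $\zeta>0$, constant $c$ and function $F$, no bounded-error algorithm solves $\mathsf{AV}_k$ on networks of depth three in time $F(n)S^c\varepsilon^{-(\kappa(k)-\zeta)n}$.

**Proof.** We may assume $\zeta<\kappa$. Take a formula with $\nu$ variables and $m=\mathrm{poly}(\nu)$ clauses. Let $n$ be a large constant. Split the variables into $n$ blocks, padded so that each has $q=2^{\lceil\nu/n\rceil}$ assignments, indexed by $a\in\{1,\dots,q\}$. Let $J_{\mathcal C,i}$ be the set of assignments to block $i$ that satisfy clause $\mathcal C$.

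*Construction.* The functions

$$
\varphi_a(x)=\Big(x-\frac{a-1}q\Big)_+-2\Big(x-\frac{a-1/2}q\Big)_++\Big(x-\frac aq\Big)_+
$$

are tents of height $h=1/(2q)$, and at most one of them is nonzero at any point. Let $t$ be the least even integer with $t\ge k$, or $t=2$ if $k=\infty$. Polynomials of degree less than $t$ over $\mathbb F_q$ give $t$-wise independent uniform signs $\chi_o(a)$, on a sample space of points $o\in\Omega$ with $|\Omega|=q^t$. Define

$$
u_{\mathcal C}(x)=\sum_{i=1}^n\frac1{|\Omega|}\sum_{o\in\Omega}\Big|\sum_{a\in J_{\mathcal C,i}}\chi_o(a)\varphi_a(x_i)\Big|,\qquad
g(x)=\sum_{\mathcal C}\big(h-u_{\mathcal C}(x)\big)_+.
$$

Since $|y|=y_++(-y)_+$, this network has depth three.

*Correctness.* The tents are disjoint, so $u_{\mathcal C}(x)=\sum_i\sum_{a\in J_{\mathcal C,i}}\varphi_a(x_i)$. If the formula is satisfiable, the peaks of a satisfying assignment give $g=0$. Otherwise, for any $x\in[0,1]^n$, take an assignment whose tent intervals contain the $x_i$. It violates some clause $\mathcal C$, so $u_{\mathcal C}(x)=0$ and $g(x)\ge h$.

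*Norms.* The matrix $\chi=(\chi_o(a))$ satisfies

$$
\|\chi\|_k\le C|\Omega|^{1/k}q^{1/\kappa-1-1/k},
$$

where $C$ depends on $k$. For $k=\infty$ this is the bound $q$. For finite $k$, Khintchine's inequality for the $t$-th moment gives $\|\chi y\|_k\le\sqrt t\,|\Omega|^{1/k}\|y\|_2$, and $\|y\|_2\le q^{\max(0,1/2-1/k)}\|y\|_k$.

The four weight matrices have norms at most

$$
(3q)^{1/k},\qquad4(2m)^{1/k}\|\chi\|_k,\qquad2n|\Omega|^{-1/k},\qquad m.
$$

Hence we can take $\hbar\le Cnm^2q^{1/\kappa-1}$. Let $d=n$, so that $X=[0,1]^n$, and let $\gamma=h/2$. A solution of $\mathsf{AV}_k$ then decides satisfiability, and $1/\varepsilon\le Cn^2m^2q^{1/\kappa}$.

*Running time.* The instance has size $\mathrm{poly}(\nu)q^{O(t)}$. The assumed algorithm thus decides the formula in time $\mathrm{poly}(\nu)\,q^{c'+(1-\zeta/\kappa)n}$, where $c'$ depends only on $c$ and $k$. For $n\ge2c'\kappa/\zeta$, this is $\mathrm{poly}(\nu)2^{(1-\zeta/(2\kappa))\nu}$ at every clause width, a contradiction. ∎

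### 6.3. The Role of Depth

For the Euclidean norm, the exponential dependence on $D$ in Theorem 1 is necessary.

**Theorem 5.** Assume randomised SETH. For every $\zeta>0$ there is $C$ such that, for any fixed $n$, no bounded-error algorithm solves $\mathsf{AV}_2$ on networks of depth at most $C\log(1/\varepsilon)$ in time $\varepsilon^{-(1-\zeta)n}\mathrm{poly}(S)$.

**Proof.** Fix a small rational $\eta>0$. We first fold the line with little loss. Choose rational unit vectors $e_0,\dots,e_R\in\mathbb R^2$ whose angles decrease from $\pi$ to $0$ in steps of at most $2\pi/R$. Let $e_j^\perp$ be $e_j$ turned clockwise by a right angle. For $j=1,\dots,R$, apply the map

$$
y\mapsto\langle y,e_j\rangle e_j+\langle y,e_j^\perp\rangle_+e_j^\perp.
$$

On the unit disc this is a ReLU layer with orthogonal weights, since $t=(t+1)_+-1$ for $t\ge-1$. It fixes the positive horizontal ray. It sends the ray of $e_{j-1}$ to that of $e_j$, scaled by the cosine of their angle. On the horizontal axis, the composition is therefore $\operatorname{fold}(t)=\max(t,-\vartheta t)$, where $1-2\pi^2/R\le\vartheta\le1$. Fix $R$ so that $\vartheta\ge1-\eta$.

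Let $b=\lceil\nu/n\rceil$ and $\rho_j=\frac12(\frac12-\eta)^j$. For each input coordinate $x_i\in[0,1]$, define

$$
t_0=x_i-\tfrac12,\qquad t_{j+1}=\operatorname{fold}(t_j)-\rho_j/2.
$$

All these values lie in $[-\frac12,\frac12]$. The step from $t_j$ to $t_{j+1}$ maps each of the intervals $\eta\rho_j\le\pm t_j\le\rho_j$ onto a superset of $[-\rho_{j+1},\rho_{j+1}]$. By backward induction, every sequence of signs of $t_0,\dots,t_{b-1}$ occurs with all $|t_j|\ge h:=\eta\rho_b$.

Assign one such $t_j$ to each variable of the formula. Compute it in a separate chain of layers, padded to a common depth. Represent its two literals by $(\pm t_j)_+$, let $u_{\mathcal C}$ be the sum of the literals of clause $\mathcal C$, and put $g=\sum_{\mathcal C}(h-u_{\mathcal C})_+$. As before, the minimum on $[0,1]^n$ is $0$ if the formula is satisfiable, and at least $h$ otherwise.

The first matrix and the last three have norms $\mathrm{poly}(\nu)$, and all others have norm at most one. The size is $\mathrm{poly}(\nu)$ and the depth is at most $Rb+2$. With $d=n$, we can take $\varepsilon\le2^{-b}$ such that $\gamma\le h/2$ and $1/\varepsilon\le\mathrm{poly}(\nu)(\frac12-\eta)^{-b}$. The depth is then $O(R\log(1/\varepsilon))$. Choosing $\eta$ with $(\frac12-\eta)^{-(1-\zeta)}<2$ contradicts the hypothesis. ∎

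## 7. Related Work

### 7.1. Lipschitz Verification

The problems, the grid, and the division of work between a selecting and a perturbing player come from Wu et al. [2]. DeepGO [6] applies Lipschitz optimisation to reachability. The black-box rate $\varepsilon^{-n}$ is classical [7], and Theorem 3 only checks that the usual hard function is a network with small norms.

### 7.2. White-Box Verification

Complete verifiers use constraint solving or branch and bound [1, 8]. Dvijotham et al. [9] asked for approximations whose quality is known in advance, and studied the case of one hidden layer. Froese et al. [3] proved parameterised hardness results under which enumeration of linear regions is essentially optimal for exact verification. Their bounds concern network size, and leave the constant in the exponent unspecified. We are not aware of an earlier worst-case verification bound with exponent below one that holds for deep networks of every width.

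### 7.3. Norm-Constrained Networks

Huster et al. [10] showed that $L_\infty$ constraints bound the total variation of the derivative along lines; see also Neumayer et al. [11]. Theorem 2 exploits the same phenomenon. It combines the difference-of-convex decomposition of ReLU networks [12] with Minty's parametrisation [13], in the manner of Dudley's approximation of convex bodies [14].

The number $1+1/p$ is also the smoothness threshold below which $u\mapsto|u|$ acts boundedly on Besov spaces [15]. Such integral estimates do not control the narrow spikes that a verifier must find, as in Theorem 3.

### 7.4. Techniques

Cutting space along sampled hyperplanes goes back to Clarkson and Shor [16]. Matoušek [17] combined small diameter with few crossings to approximate zonoids, which corresponds to one hidden layer. The ellipsoids of Player II are variants of Dikin's ellipsoids [18], and the exchangeability argument for (6) follows Cohen et al. [19]. The middle case of Lemma 2 is a standard factorisation of Grothendieck type [20]. Splitting variables into blocks is standard for SETH reductions [21], and repeated folding is familiar from depth separations [22].

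## 8. Conclusion

We have determined, under randomised SETH, the exponent of approximate verification for ReLU networks of any fixed depth at least three, in every $L_k$ norm, with accuracy measured against the product of the layer norms. Reading the weights lowers the exponent of the grid from $1$ to between $1/2$ and $2/3$, whatever the width.

These are worst-case results. The constants are large, and we have not implemented the algorithms. It remains open whether Theorem 1 can be derandomised, and what the exponent is at unrestricted depth for $k\notin\{1,2,\infty\}$.
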